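# Exact Decomposition Algorithms for Support Vector Machines and Linear Programs in $2^{O(\sqrt d)}$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many small subproblems a decomposition algorithm must solve to reach the exact optimum, when the count may not depend on the numerical values of the data. Suppose that the support vector machine of every subset of $m$ samples has fewer than $d$ support vectors. We give a randomized algorithm that finds the optimum after an expected $2^{O(\sqrt d)}\log m$ subproblems of size $d+1$. With working sets of any size superlinear in $d$, the count drops to $2^{o(\sqrt d)}\log m$. The algorithm uses only the axioms of an LP-type problem. In particular, it solves a linear program with $d$ variables and $m$ constraints in an expected $O(d^2m)+2^{O(\sqrt d)}$ arithmetic operations. This improves the bound $O(d^2m)+2^{O(\sqrt{d\log d})}$ that follows from the work of Clarkson, of Kalai, and of Matoušek, Sharir and Welzl.

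## 1 Introduction

A decomposition algorithm trains a support vector machine (SVM) by solving the dual quadratic program on a sequence of small working sets. Hush and Scovel (2003) proved two kinds of results about such algorithms. The first bounds the number of iterations needed for accuracy $\epsilon$ by a polynomial in the sample size, $1/\epsilon$, the slack multiplier and a kernel norm. It was later sharpened and extended (List & Simon, 2007, 2009). The second says that chunking reaches the exact optimum in finitely many steps. That argument is independent of the numerical data, but its only bound is the number of possible working sets. This paper concerns quantitative bounds of the second kind.

Let $d$ exceed the number of support vectors of every subproblem. Working sets of size $O(d^2)$ permit a polynomial number of steps (Clarkson, 1995; Balcázar, Dai, & Watanabe, 2001). For working sets of size $O(d)$, the best bound known to us is $2^{O(\sqrt{d\log d})}\log m$. It comes from the subexponential simplex algorithms (Kalai, 1992; Matoušek, Sharir, & Welzl, 1996). To our knowledge, the exponent $\sqrt{d\log d}$ has also remained the best for linear programming in the arithmetic model since 1992.

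We reduce the exponent to $O(\sqrt d)$ for every LP-type problem. More generally, we show that with working sets of size $q>d$ the expected number of subproblems is

$$O(d\log m)\cdot\exp\Big(O\big(\sqrt d\,(d/q)^{1/6}\sqrt{\log(2q/d)}\big)\Big).$$

The logarithm in the old exponent arises because each of the $\log d$ doublings of the problem size between $d$ and $d^2$ is equally expensive. We use the spare room in larger subproblems to make these expenses decrease geometrically. Sections 2 and 3 set up the problem, section 4 gives the algorithm, and section 5 proves the bounds.

## 2 Preliminaries

Let $H=\{1,\dots,m\}$ index samples with labels $y_i\in\{-1,1\}$ and feature vectors $z_i$ in a Hilbert space. For $W\subseteq H$, the restricted dual of the soft margin SVM (Cortes & Vapnik, 1995) is

$$\max\ \sum_{i\in W}\lambda_i-\frac12\Big|\sum_{i\in W}\lambda_iy_iz_i\Big|^2\quad\text{s.t.}\quad\sum_{i\in W}\lambda_iy_i=0,\quad 0\le\lambda_i\le C. \tag{1}$$

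Its value equals the minimum of the primal criterion

$$P_W(\psi,b)=\frac12|\psi|^2+C\sum_{i\in W}\max\{0,\,1-y_i(\psi\cdot z_i+b)\}.$$

We assume that for every $W$ problem (1) has a solution with at most $s$ nonzero multipliers, and that the QP solver returns such a solution. For separable data in $\mathbb R^p$ and large $C$, Carathéodory's theorem allows $s=p+1$.

We work in the framework of Sharir and Welzl (1992), and write $G+h$ and $G-h$ for adding and deleting one element.

**Definition 1.** Let $w$ map the subsets of $H$ to a totally ordered set with least element $-\infty$. An element $h$ *violates* $G$ if $w(G+h)>w(G)$. A *basis* is a set of at most $d$ elements whose value is not $-\infty$. It is a *basis of* $G$ if it is contained in $G$ and has value $w(G)$. The pair $(H,w)$ is an *LP-type problem of dimension at most* $d$ if

1. $A\subseteq G$ implies $w(A)\le w(G)$;
2. if $A\subseteq G$ and $w(A)=w(G)>-\infty$, then $A$ and $G$ have the same violators;
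3. every $G$ with $w(G)>-\infty$ has a basis.

Bases need not be minimal, and we make no nondegeneracy assumption. The task is to find a basis of $H$, given some basis. By the second axiom, adding nonviolators one at a time never changes the value. Hence

$$w(X)>w(A)>-\infty\quad\Longrightarrow\quad\text{some element of }X\text{ violates }A. \tag{2}$$

An algorithm may test whether an element violates a basis, and may compare the values of two bases. It produces new bases in *rounds* of two kinds.

- `Solve`$(W,B)$ takes a working set $W$ with $|W|\le q$ and a basis $B\subseteq W$, and produces a basis of $W$.
- `Pivot`$(B,h)$ takes a basis $B$ and a violator $h$, and produces a basis contained in $B+h$ of value greater than $w(B)$.

The outcome of a round depends only on its arguments and on fresh random bits. A pivot can be carried out by `Solve` on a working set of size at most $d+1$.

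## 3 Tests for Optimality using Violators

The offset of an SVM need not be unique, and Hush and Scovel certify nonoptimality by pairs of samples. If ties between offsets are broken consistently, single samples suffice. Similar formulations appear in (Balcázar *et al.*, 2001).

The minimizers of $P_W$ share one vector $\psi_W$, and their offsets form a closed interval. Let $b_W$ be the point of this interval nearest to zero. Then $(\psi_W,b_W)$ is the unique lexicographic minimizer of the pair $(P_W(\psi,b),\,b^2)$. Let $w(W)$ be the minimal pair.

**Theorem 1.** *This defines an LP-type problem of dimension at most $s+1$. A sample $i\notin W$ violates $W$ if and only if $y_i(\psi_W\cdot z_i+b_W)<1$. A basis of $W$ can be read off from one solution of (1), and a solution of (1) on a basis of $H$ is optimal for the full dual.*

*Proof.* Let $A\subseteq G$. Since $P_A\le P_G$, we have $w(A)\le w(G)$. If equality holds, then $(\psi_G,b_G)$ is also the lexicographic minimizer for $A$, and the samples of $G\setminus A$ have zero loss there. Conversely, if these samples have zero loss at $(\psi_A,b_A)$, then $w(A)=w(G)$. This proves the description of violators and the first two axioms.

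Let $T$ be the support of a solution of (1), with $|T|\le s$. By duality $\min P_T=\min P_W$. The minimizers of $P_W$ are therefore those minimizers of $P_T$ that have zero loss on $W\setminus T$. Each such condition confines $b$ to a half-line, and at most one of the half-lines is needed to determine $b_W$. So $T$ and at most one further sample form a basis of $W$. The last claim holds because a basis of $H$ has the same dual value as $H$. ♦

From now on $(H,w)$ is any LP-type problem of dimension at most $d$. We need two facts about repeatedly adding all violators. Fix a set $G$, a basis $B_0\subseteq G$ and an integer $L\ge1$. For $B_0\subseteq R\subseteq G$ define

$$R^0=R,\qquad R^{i+1}=R^i\cup\{h\in G: h\text{ violates }R^i\},\qquad V(R)=R^L\setminus R. \tag{3}$$

The first fact is the observation behind Clarkson's algorithm.

**Lemma 1.** *If $X\subseteq G$ has at most $L$ elements outside $R$, then $w(R^L)\ge w(X)$.*

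*Proof.* Otherwise, by (2), each of $R^0,\dots,R^L$ is violated by an element of $X$. These $L+1$ elements are distinct and lie outside $R$. ♦

The second fact uses the counting technique of Clarkson and Shor (1989).

**Lemma 2.** *Let $N=|G\setminus B_0|$ and let $F$ be a uniformly random $2j$-element subset of $G\setminus B_0$, where $j\ge1$. Then*

$$\Pr\big[\,|V(G\setminus F)|\ge j\,\big]\le\left(\frac{4e(j+Ld)}{N-j}\right)^{j}.$$

*Proof.* For each $R$ choose bases of $R^0,\dots,R^{L-1}$, and let $Z(R)$ be the part of their union that lies in $R$. Then $|Z(R)|\le k:=Ld$. Suppose $B_0\cup Z(R)\subseteq\tilde R\subseteq R$. By induction $\tilde R^i=\tilde R\cup(R^i\setminus R)$ for $i\le L$. Indeed, for $i<L$ this set lies between $R^i$ and its chosen basis, and so has the same violators as $R^i$. Hence $V(\tilde R)=V(R)$.

Fix a $j$-element set $T\subseteq G\setminus B_0$. Call a $j$-element set $Y\subseteq G\setminus(B_0\cup T)$ *exposed* if $Y\subseteq V(G\setminus(T\cup Y))$. Form $\tilde R$ from $G\setminus T$ by deleting each element outside $B_0$ independently with probability $\pi=j/(j+k)$.

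For an exposed $Y$, consider the event that all of $Y$ and none of $Z(G\setminus(T\cup Y))$ is deleted. It has probability at least $\pi^j(1-\pi)^k$, and it implies $V(\tilde R)\setminus T=Y$. These events are therefore disjoint, and the number of exposed sets is at most

$$\pi^{-j}(1-\pi)^{-k}\le\big(e(j+k)/j\big)^j .$$

There are at least $((N-j)/j)^j$ choices of $Y$, so a random one is exposed with probability at most $(e(j+k)/(N-j))^j$. If $|V(G\setminus F)|\ge j$, then one of the at most $4^j$ ways to split $F$ into $T$ and $Y$ makes $Y$ exposed. ♦

## 4 A General Decomposition Algorithm

We build procedures for larger and larger sets. The induction needs more than a bound on their total work. It needs to know that a procedure does little work before most of its starting basis has been exchanged.

**Definition 2.** A *solver for size* $n$ is a randomized procedure that takes a set $G$ with $|G|\le n$ and a basis $B\subseteq G$, and returns a basis of $G$ with probability one. It makes at least one round and returns one of the bases it has produced. Every basis it produces lies in $G$ and has value at least $w(B)$.

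At any moment, the *core* of a call is the intersection of its starting basis with all bases produced during the call so far. Fix $\beta>0$. A solver has *weight* $A$ if, for every input and every integer $u\ge0$,

$$\mathbb E\big[\text{number of rounds that begin with a core of at least }u\text{ elements}\big]\le Ae^{-\beta u}. \tag{4}$$

Taking $u=0$ shows that the weight bounds the expected number of rounds. A core has at most $d$ elements, so a single call of `Solve` is a solver for size $q$ with weight $e^{\beta d}$. The main step is the following.

**Theorem 2.** *Let $\kappa\ge1$ be an integer with $1/d\le\beta\le1/(64\kappa)$ and $n\ge2^{21}\kappa^3d$. If there is a solver $\mathcal S$ for size $n$ with weight $A$, then there is a solver for size $n+\lfloor\kappa\beta n/2\rfloor$ with weight $2^{24}\kappa^5A$. Its rounds are pivots and rounds of $\mathcal S$.*

Put

$$j=\lfloor\kappa\beta n/2\rfloor,\qquad L=2^{14}\kappa^3,\qquad M=2^{280\kappa^2},\qquad\theta=\frac1{8\kappa}.$$

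The hypotheses give

$$j+Ld\le n/64,\qquad n-2j-2d\ge n/2,\qquad\beta n\ge24,\qquad j\ge\kappa\beta n/3\ge220\kappa^2. \tag{5}$$

Also $192\kappa^2\le\ln M\le195\kappa^2$.

Let $(G,B_0)$ be the input of the new solver. If $|G|\le n$ it calls $\mathcal S$, so assume $n<|G|\le n+j$. The solver is Algorithm $A_3$, which uses Algorithms $A_1$ and $A_2$. All three share $G$ and $B_0$. A caller may *interrupt* a call after any round and abandon it. If several nested callers would interrupt after the same round, the outermost one does.

**Algorithm $A_1$:** `Reduce`$(X,B)$.

`INPUTS:` $X$ with $B_0\subseteq X\subseteq G$ and $|X|\ge|G|-2j$, and a basis $B\subseteq X$

`OUTPUT:` a basis of $X$

1. If $|X|=|G|-2j$, return $\mathcal S(X,B)$.
2. Draw $h$ uniformly from $X\setminus B_0$.
3. If $h\in B$, run `Reduce`$(X,B)$ and interrupt it as soon as it produces a basis without $h$. If it is never interrupted, return its output. Otherwise replace $B$ by that basis.
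4. $B\leftarrow$ `Reduce`$(X-h,B)$.
5. If $h$ violates $B$, return `Reduce`$(X,$ `Pivot`$(B,h))$. Otherwise return $B$.

**Algorithm $A_2$:** `Test`$(F,B)$.

`INPUTS:` a $2j$-element set $F\subseteq G\setminus B_0$ and a basis $B\subseteq G$

`OUTPUT:` *pass* or *fail*

1. If $|B\cap F|\le L$, return *pass*.
2. Run `Reduce`$((G\setminus F)\cup B,\,B)$ and interrupt it as soon as it produces a basis that does not contain $B\cap F$.
3. If it is never interrupted, return *fail*. Otherwise replace $B$ by that basis and go to line 1.

**Algorithm $A_3$:** `Extend`$(G,B_0)$.

`OUTPUT:` a basis of $G$

1. Start with an empty list of bases, called *leaders*. Perform lines 2–5 $M$ times.
2. Draw a uniformly random $2j$-element set $F\subseteq G\setminus B_0$.
3. Run `Test`$(F,B)$ for every leader $B$, leaving the stored leaders unchanged. If any test fails, skip lines 4 and 5.
4. With $R=G\setminus F$, compute bases of the sets $R^0,\dots,R^L$ of (3) in turn. Use $\mathcal S(R^i,B_0)$ if $|R^i|\le n$, and `Reduce`$(R^i,B_0)$ otherwise.
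5. Let $B$ be the basis of $R^L$. If some $h\in G$ violates $B$, append `Pivot`$(B,h)$ to the leaders. Otherwise return $B$.
6. Let $B$ be a basis of greatest value among those produced so far. If some $h\in G$ violates $B$, return `Reduce`$(G,$ `Pivot`$(B,h))$. Otherwise return $B$.

`Reduce` alone would solve $G$, but our bound for it multiplies the weight by $e^{24\kappa}$. We will see that this factor disappears when `Reduce` starts from a basis better than all but a fraction $1/M$ of the sets $G\setminus F$. Lines 2–5 of `Extend` find such a basis by matching the best of $M$ random sets. Solving all $M$ sets would cost too much. However, a test is very cheap, and a failed test already yields a basis at least as good as $G\setminus F$. Only $O(\log M)$ sets are expected to pass all their tests.

## 5 Convergence

Greedy exchange rules do not give good bounds for exact termination. For the closely related minimum-norm-point method of Wolfe, Disser and Mosis (2026) prove exponential lower bounds for several classical insertion rules.

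Randomized rules do better. The random facet algorithms of (Kalai, 1992) and (Matoušek *et al.*, 1996) take $\exp(O(\sqrt{d\log m}))$ steps. Gärtner (1995) obtains $\exp(O(\sqrt m))$ in a more general setting. Hansen and Zwick (2015) obtain $\exp(O(\sqrt{d\log(m/d)}))$ for linear programs with $m\ge2d$. Clarkson's algorithm reduces $m$ to $O(d^2)$, and at that size none of these bounds is better than $\exp(O(\sqrt{d\log d}))$.

`Reduce` is a random facet algorithm. As in the algorithms of Kalai, of Gärtner, and of Hansen and Zwick, it can delete elements that have left the starting basis. The new ingredients are the bound on its cost in terms of the quality of its start, and the tests that obtain a good start cheaply.

In sections 5.1–5.3 we fix $u\ge0$. A round is *inner* if it takes place within a call of $\mathcal S$. The *cost* of a call is the expected number of its inner rounds that begin while its core contains at least $u$ elements of $B_0$, divided by $Ae^{-\beta u}$. A call of $\mathcal S$ has cost at most 1. The core of a call is contained in the core of any call that it makes, so we may bound its cost by adding the costs of those calls.

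### 5.1 Convergence Rate from a Good Start

For an input $(X,B)$ of `Reduce` put $t=|X|-(|G|-2j)$. Fix a value $\ell\le w(B)$. Let $\mu(X)$ be the probability that deleting $t$ uniformly random elements of $X\setminus B_0$ from $X$ leaves a set of value at least $\ell$. For an integer $v\ge0$, let $c_v(X,B)$ be the cost of `Reduce`$(X,B)$ when we count only rounds that also begin with at least $v$ core elements outside $B_0$.

**Lemma 3.** `Reduce`$(X,B)$ *returns a basis of $X$ with probability one, and*

$$c_v(X,B)\le\mu(X)^\theta\exp(24\kappa-\beta v/4).$$

*Proof.* Every basis produced lies in $X$ and has value at least $w(B)$. By the second axiom, any output is a basis of $X$.

Call $g\in X\setminus B_0$ *forced* if $w(X-g)<w(B)$, and let $a$ be the number of forced elements. They belong to the core throughout the call, so $a\le d$. We prove termination together with the stronger bound

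$$c_v(X,B)\le\Phi_v:=\mu(X)^\theta\exp\left(\frac{24t}{\beta n}-\frac{\beta a}2-\Big(\frac\beta2-\frac{2\theta t}n\Big)v\right). \tag{6}$$

This implies the lemma, because $t\le2j\le\kappa\beta n$ gives $24t/(\beta n)\le24\kappa$ and $2\theta t/n\le\beta/4$. The induction is upward on $t$, then downward on $a$, then downward on $v$, for all $u$ at once.

If $t=0$ then $\mu(X)=1$. Every counted round begins with a core of at least $u+\max(a,v)$ elements, so (6) follows from (4).

Let $t>0$ and $N=|X\setminus B_0|$. By (5), $N-d\ge n/2$. The calls nested through line 3 form a chain that grows at each step with probability at most $d/N\le1/2$. Each member of the chain makes at most one call on line 4, with smaller $t$. It makes at most one call on line 5, with larger $a$, because its element $h$ has become forced. By induction with $u=v=0$, the call terminates with probability one and has a finite expected number of inner rounds.

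If $v>|B\setminus B_0|$ then $c_v=0$, so assume $v\le|B\setminus B_0|\le d$. We bound the contributions of lines 3, 4 and 5.

*Line 3.* Generate the uninterrupted run of line 3 in advance, independently of $h$. Rank $X\setminus B_0$ from $1$ to $N$ so that the part of that run's core outside $B_0$ is always an initial segment. Thus elements outside $B$ have the highest ranks, and elements that leave the core later have lower ranks. Break ties by a fixed order. The rank $\rho$ of $h$ is uniform and independent of the run.

Every round executed on line 3 begins with $h$ in the core, and hence with at least $\rho$ core elements outside $B_0$. Line 3 therefore contributes at most

$$\frac1N\sum_{\rho=1}^Nc_{\max(v,\rho)}(X,B)\le\frac vN\,c_v(X,B)+\frac4{\beta N}\,\Phi_v .$$

*Line 4.* If $\rho\le v$, then after the interruption the core has fewer than $v$ elements outside $B_0$, and nothing more is counted. Elements forced in $(X,B)$ remain forced in the call on line 4. We have $\mathbb E\,\mu(X-h)=\mu(X)$, so Hölder's inequality gives

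$$\mathbb E\big[\mathbf 1_{\rho>v}\,\mu(X-h)^\theta\big]\le(1-v/N)^{1-\theta}\mu(X)^\theta .$$

By induction, line 4 contributes at most

$$(1-v/N)^{1-\theta}\,e^{-24/(\beta n)}\,e^{-2\theta v/n}\,\Phi_v .$$

*Line 5.* This line is reached only if $h$ is not forced. List the unforced elements of $X\setminus B_0$ as $h_1,h_2,\dots$ in nondecreasing order of $w(X-h_i)$. If $h=h_i$ and a pivot is made, the new basis has value greater than $w(X-h_i)$. Then $h_1,\dots,h_i$ all become forced. So line 5 contributes at most

$$\frac1N\sum_{i\ge1}e^{-\beta i/2}\,\Phi_v\le\frac2{\beta N}\,\Phi_v .$$

Add the three bounds, move the finite term $(v/N)c_v$ to the left, and divide by $1-v/N$. This gives

$$\frac{c_v(X,B)}{\Phi_v}\le\frac6{\beta(N-v)}+e^{-24/(\beta n)}\left(\frac{e^{-2v/n}}{1-v/N}\right)^{\theta}.$$

Since $N-v\ge n/2$, we have $(1-v/N)^{-1}=1+v/(N-v)\le e^{2v/n}$. The right side is therefore at most $x/2+e^{-x}$ with $x=24/(\beta n)\le1$, and this is at most 1. ♦

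### 5.2 Efficient Computation of a Test

A test runs only while more than $L$ elements of $F$ have survived in every basis. Since $F$ is random, many other elements must then have survived as well, and Lemma 3 makes such rounds rare.

**Lemma 4.** *For a fixed basis $B\subseteq G$ and a uniformly random $2j$-element set $F\subseteq G\setminus B_0$, the cost of* `Test`$(F,B)$, *averaged over $F$, is at most $1/M$.*

*Proof.* Let $U$ be the part of the test's current core that lies outside $B_0$, and let $N=|G\setminus B_0|$. Whenever line 1 is reached, the current basis meets $F$ in exactly $U\cap F$. So the call on line 2 has ground set $G\setminus(F\setminus U)$, and it is interrupted exactly when an element of $F$ leaves $U$.

Rank $G\setminus B_0$ from $1$ to $N$ so that $U$ is always an initial segment, breaking ties by a fixed order. Let $I$ be the set of ranks of the elements of $F$. We claim that $I$ is uniformly distributed and independent of the random bits used inside the test.

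Fix those bits. The rank of an element is known as soon as it is outside $U$. Thus $I$ and the history of the run determine both $F\setminus U$ and the number $|F\cap U|=|I\cap\{1,\dots,|U|\}|$. This is all the test needs in order to continue. Given $I$, we can therefore replay the whole test and recover $F$. The map $F\mapsto I$ is injective, hence bijective, and the claim follows.

Condition on $I=\{\rho_1<\dots<\rho_{2j}\}$. For each $i>L$, at most one call on line 2 is made with $|U\cap F|=i$. Its input is determined by $I$ and earlier random bits, and its own bits are fresh. All its executed rounds begin with $|U|\ge\rho_i$, and its core contains $U$. By Lemma 3 with $\mu\le1$, it costs at most $\exp(24\kappa-\beta\rho_i/4)$.

Put $x=i/(12\kappa\beta)$. Since $2j/N\le2\kappa\beta$,

$$\Pr[\rho_i\le x]\le\binom{\lfloor x\rfloor}{i}(2\kappa\beta)^i\le(e/6)^i\le2^{-i}.$$

Hence $\mathbb E\,e^{-\beta\rho_i/4}\le2^{-i}+e^{-i/(48\kappa)}\le2e^{-i/(48\kappa)}$. Summing over $i>L$, the test costs at most

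$$96\kappa\exp\Big(24\kappa-\frac L{48\kappa}\Big)\le96\kappa\exp(24\kappa-341\kappa^2)\le\frac1M .$$

♦

### 5.3 Convergence Rate of the Extended Solver

Call a set $F$ drawn by `Extend` a *winner* if it passes all its tests.

**Lemma 5.** *The expected number of winners is at most $\log_2M+2\le282\kappa^2$.*

*Proof.* Put $\varphi(F)=w((G\setminus F)^L)$. The leader created by a winner $F$ has value greater than $\varphi(F)$. If $F'$ passes the test against this leader, then some basis of at least that value has at most $L$ elements in $F'$. By Lemma 1,

$$\varphi(F')>\varphi(F). \tag{7}$$

Imagine the loop continued indefinitely. Given the first $k$ leaders, let $\pi_k$ be the probability that a fresh set passes the tests against all of them. Put $\pi_0=1$, and put $\pi_k=0$ if there is no $k$-th leader.

Suppose $\pi_k>0$. The next winner $F$ is distributed as a fresh set conditioned on passing those $k$ tests. An independent set $F'$ with the same distribution satisfies (7) with probability at most $1/2$. Hence $\mathbb E\,\pi_{k+1}\le\frac12\mathbb E\,\pi_k$, and $\mathbb E\,\pi_k\le2^{-k}$.

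The probability of more than $k$ winners among $M$ draws is thus at most $\min(1,M2^{-k})$. Summing over $k\ge0$ finishes the proof. ♦

*Proof of Theorem 2.* By Lemma 3 and (2), `Extend` is a solver. We add up its costs.

*Line 3.* Each set $F$ is independent of the leaders present when it is drawn. There are at most $M$ draws, so by Lemmas 4 and 5 the tests cost at most $282\kappa^2$ in total.

*Line 4.* If $|V(G\setminus F)|<j$, then every $R^i$ has at most $|G|-j\le n$ elements, and line 4 costs at most $L+1$. Otherwise it costs at most $(L+1)e^{24\kappa}$ by Lemma 3. By Lemma 2 and (5), a random $F$ is of the second kind with probability at most $(e/8)^j\le e^{-j}$. So line 4 costs in total at most

$$(L+1)\big(282\kappa^2+Me^{24\kappa-j}\big)\le(L+1)(282\kappa^2+1).$$

*Line 6.* Think of $F_1,\dots,F_M$ as drawn in advance, and suppose line 6 is reached. For every $i$, a basis of a superset of $G\setminus F_i$ has been produced, either by a failed test or on line 4. The final call of `Reduce` therefore starts at a value $\ell>\max_iw(G\setminus F_i)$. With this $\ell$,

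$$\mu(G)\le\Pr\nolimits_F\big[w(G\setminus F)>\max\nolimits_iw(G\setminus F_i)\big].$$

By symmetry, the right side has expectation at most $1/(M+1)$. By Lemma 3 and Jensen's inequality, line 6 costs at most $M^{-\theta}e^{24\kappa}\le1$.

It remains to count the pivots made outside $\mathcal S$. Except for the one on line 6, each directly follows an inner round. The rounds counted in (4) form an initial segment of the run, and the first round is inner. So these pivots multiply the count by at most 3. The core of `Extend` lies in $B_0$, and therefore (4) holds with weight

$$3\big(282\kappa^2+(L+1)(282\kappa^2+1)+1\big)A\le2^{24}\kappa^5A .$$

♦

### 5.4 Convergence for Small Sets

Sets of size $O(d)$ can be solved by the algorithm of Gärtner (1995). We include a short analysis with loose constants, since we allow different bases to have equal values.

**Lemma 6.** *(Gärtner) Given a basis $B\subseteq G$, a basis of $G$ can be found with an expected $2^{O(\sqrt{|G|})}$ pivots and violation tests.*

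*Proof.* For $U\subseteq B\subseteq G$ we define `Escape`$(G,B,U)$. It returns a basis in $G$ of value at least $w(B)$ that either is a basis of $G$ or does not contain $U$. It returns as soon as it holds such a basis, which may be $B$ itself. Otherwise it proceeds as follows, with $k=|G\setminus U|$.

1. Put $D=G\setminus B$, and put $B_h=B$ for $h\in D$.
2. While $|D|<k/16$, compute $B'=$ `Escape`$(G,B,G\setminus D)$, and add every $h\in G\setminus(D\cup B')$ to $D$ with $B_h=B'$.
3. Draw $h$ uniformly from $D$ and compute $B'=$ `Escape`$(G-h,B_h,U)$.
4. Return `Escape`$(G,$ `Pivot`$(B',h),\,U)$.

Unless the procedure returns, each pass of line 2 enlarges $D$ within $G\setminus U$. If line 4 is reached, then $B'$ is a basis of $G-h$ but not of $G$, so $h$ violates it.

Let $y\le k$ be the number of $g\in G\setminus U$ with $w(G-g)\ge w(B)$. All elements of $D$ are of this kind. For $k=0$ there is a single call. For $k\ge1$ we show, by induction on $k$ and then on $y$, that the expected number of calls is at most

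$$\Gamma=\exp\big(64\sqrt k+64y/\sqrt k\big).$$

The call itself and line 2 account for at most $1+ke^{32\sqrt k}\le\Gamma/(4\sqrt k)$ calls. Line 3 lowers both $k$ and $y$, and accounts for at most $e^{-1/\sqrt k}\,\Gamma\le(1-1/(2\sqrt k))\Gamma$. If $h$ is the $i$-th element of $D$ in nondecreasing order of $w(G-h)$, then line 4 lowers $y$ by at least $i$. So line 4 accounts for at most

$$\frac{16}k\sum_{i\ge1}e^{-64i/\sqrt k}\,\Gamma\le\frac\Gamma{4\sqrt k}.$$

The three bounds add up to at most $\Gamma$. Taking $U=\emptyset$ proves the lemma. ♦

### 5.5 Summary of Rates

We use the following result of Clarkson (1995), in its form for LP-type problems (Gärtner & Welzl, 1996). Suppose a routine finds a basis of any set consisting of the given initial basis and at most $6d^2$ other elements. Then a basis of $H$ can be found with an expected $O(d\log m)$ calls of the routine. It can also be found with an expected $O(d^2\log m)$ calls and an expected $O(dm)+d^{O(1)}m^{2/3}$ violation tests and other operations.

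**Theorem 3.** *Consider an LP-type problem with $m\ge2$ elements, dimension at most $d$, and a given basis.*

*(a) For every $q>d$, a basis of $H$ can be found with working sets of size at most $q$ in an expected number of rounds that is at most*

$$O(d\log m)\cdot\exp\Big(O\big(\sqrt d\,(d/q)^{1/6}\sqrt{\log(2q/d)}\big)\Big).$$

*(b) A basis of $H$ can be found without* `Solve`, *using an expected $2^{O(\sqrt d)}\log m$ pivots and an expected $O(dm)+2^{O(\sqrt d)}$ violation tests and other operations.*

*All implied constants are absolute.*

*Proof.* By Clarkson's result it suffices to solve sets of size at most $7d^2$. If $q\ge7d^2$, this takes one round.

Suppose $2^{21}d\le q<7d^2$. Let $\kappa(n)$ be the largest power of two with $2^{21}\kappa(n)^3d\le n$. Put

$$\kappa_0=\kappa(q),\qquad\beta=\sqrt{\frac{\log_2(2\kappa_0)}{\kappa_0d}} .$$

For $q\le n<7d^2$ we have $\kappa(n)\le d^{1/3}/64$, and hence $1/d\le\beta\le d^{-1/2}\le1/(64\kappa(n))$.

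Start from the one-round solver for size $q$, and apply Theorem 2 with $\kappa=\kappa(n)$ until the size reaches $7d^2$. Each application multiplies $n$ by at least $1+\kappa\beta/3\ge e^{\kappa\beta/4}$. The value $\kappa(n)$ doubles when $n$ grows by a factor of 8, so each value of $\kappa$ is used at most $10/(\kappa\beta)$ times. The logarithm of the final weight is at most

$$\beta d+\sum_{\kappa=\kappa_0,\,2\kappa_0,\,4\kappa_0,\dots}\frac{10\ln(2^{24}\kappa^5)}{\kappa\beta}=O\left(\sqrt{\frac{d\log(2\kappa_0)}{\kappa_0}}\right).$$

Since $\kappa_0=\Theta((q/d)^{1/3})$, this proves (a) for $q\ge2^{21}d$.

Now take the solver obtained for $q=2^{21}d$. It makes an expected number of rounds that is at most some $T=2^{O(\sqrt d)}$. Implement each `Solve` by Lemma 6, still treating it as one round in the definition of the core. This solves sets of size $7d^2$ with an expected $2^{O(\sqrt d)}$ pivots. It proves (a) for $d<q<2^{21}d$, and it gives the pivot count in (b).

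To bound the remaining work in (b), restart the solver whenever it exceeds $2T$ rounds. At most two attempts are expected. The solvers are nested at most $7d^2$ deep, each set $F$ causes at least one round, and each chain on line 3 of `Reduce` has expected length at most 2. So the expected bookkeeping in one attempt is polynomial in $T$ and $d$. Finally, the terms $2^{O(\sqrt d)}\log m$ and $d^{O(1)}m^{2/3}$ are both at most $O(m)+2^{O(\sqrt d)}$. ♦

**Corollary 1.** *The soft margin SVM can be solved exactly, for any kernel and any $C$, by an expected $2^{O(\sqrt s)}\log m$ restricted problems (1) of size at most $s+2$. If the working set size $q$ satisfies $q/s\to\infty$ as $s\to\infty$, then $2^{o(\sqrt s)}\log m$ restricted problems suffice.*

*Proof.* Apply Theorems 1 and 3(a) with $d=s+1$, starting from the empty basis. ♦

**Corollary 2.** *Each of the following can be solved in an expected $O(p^2m)+2^{O(\sqrt p)}$ arithmetic operations: a linear program with $p$ variables and $m$ constraints, the hard margin SVM for $m$ points in $\mathbb R^p$, and the smallest enclosing ball of $m$ points in $\mathbb R^p$.*

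*Proof.* The hard margin SVM amounts to finding the distance between two convex hulls. All three are LP-type problems of dimension at most $p+2$, and a violation test takes $O(p)$ operations (Matoušek *et al.*, 1996). An improving pivot takes $p^{O(1)}$ operations. For linear programs it is a dual simplex step, and for the other two problems it is given in (Gärtner, 1995). Apply Theorem 3(b). ♦

## 6 Discussion

Clarkson's argument turns working sets of size $O(d^2)$ into a polynomial number of rounds. Theorem 2 shows that the same argument already helps when the subproblems are a large constant multiple of $d$. Its help grows as a power of that multiple, and this is what removes the logarithm from the exponent.

Only the LP-type axioms were used, so the bound extends beyond convex programming. Halman (2007) shows that stopping simple stochastic games are LP-type problems whose bases are the strategies of one player. If that player owns $d$ vertices of arbitrary out-degree, Theorem 3(b) solves the game in expected time $2^{O(\sqrt d)}$ times a polynomial in the input size. Ludwig (1995) obtained such a bound for out-degree two.

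The result is a statement about complexity, and its constants are far too large for a practical trainer. The algorithm sometimes returns to an earlier basis, so it does not improve the criterion at every step as the model algorithm of Hush and Scovel does. Also, $s$ bounds the number of support vectors over all subsets, which can exceed the number in the final solution.

The dependence on $q$ in Theorem 3(a) is not tight, since the bound is still superpolynomial at $q=7d^2$, where $O(d\log m)$ rounds suffice. We do not know whether the exponent can be lowered to $d/\sqrt q$ up to logarithmic factors. For linear programming, Theorem 3(a) shows where further progress must come from. An algorithm with running time $2^{o(\sqrt d)}$ for programs with $d\,g(d)$ constraints, where $g$ tends to infinity however slowly, would give running time $2^{o(\sqrt d)}$ times a polynomial in $m$ for all linear programs.
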